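\documentclass[a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks[4]

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\TT}{\mathfrak{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\av}{\operatorname{Av}}
\newcommand{\step}[1]{\medskip\noindent{\bf #1}}

\title{\bf On $L^q$-Observability for BSDEs and Its Applications to Moment Stabilization of Stochastic Control Systems}
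\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For linear stochastic systems with constant coefficients, Guo, Yu and Zhang showed that weak observability of the adjoint backward stochastic differential equation (BSDE) does not depend on the realization of the Brownian motion and characterizes mean-square stabilizability. We extend both results to other moments. Let $1\le p<\infty$ and $1/p+1/q=1$. For systems in Hilbert spaces with bounded control and noise operators, the $L^q$-observability inequalities and their constants are the same on all filtered probability spaces, whether or not the filtration is the natural one. In finite dimensions, with arbitrary state- and control-dependent noise, weak observability in $L^q$ is equivalent to approximate null controllability with cost in $L^p$, to the existence of a smooth control Lyapunov norm, and to exponential stabilizability of the $p$-th moment by a static Lipschitz feedback. The equivalence with feedback stabilizability also holds in Hilbert spaces when $p>1$ and the control acts only in the drift. In both cases observability determines the best decay rate. Planar examples show that for each $p\ge1$, $p\neq2$, linear feedback may fail even with a time-varying deterministic gain, and that for $0<p<1$ controllability no longer implies stabilizability by continuous static feedback.

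\vskip 5pt
\noindent{\bf Keywords.} Stochastic control system, backward stochastic differential equation, weak observability, moment stabilizability, control Lyapunov function

\vskip 5pt
\noindent{\bf AMS subject classifications.} 93E15, 93B07, 93B05, 93D15, 60H10
\end{abstract}

\section{Introduction}

This paper characterizes the stabilizability of the $p$-th moment of a linear stochastic system by an observability inequality in $L^q$ for its adjoint BSDE. The main task is to turn such an inequality into a regular feedback law when no Riccati equation is available.

For deterministic systems in Hilbert spaces, Tr\'elat, Wang and Xu \cite{TWX} proved that weak observability, approximate null controllability with cost and exponential stabilizability are equivalent. Guo, Yu and Zhang \cite{GYZ} obtained the mean-square analogue for finite-dimensional stochastic systems. They first showed that the $L^2$-observability inequality is the same for all natural Brownian filtrations. Guo and Yu \cite{GY} later closed a gap in the time-shift argument of \cite{GYZ}, and proved the invariance of the exact $L^2$-observability inequality in Hilbert spaces, for natural filtrations and their time shifts. Other recent advances include Hautus-type criteria for backward-structured systems \cite{Sun}, a Kalman-type classification of controllability \cite{LW}, and the description of the maximal stabilizable subspace \cite{SYZ}. Like the classical theory \cite{RZ,WW}, these works concern the second moment.

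Under multiplicative noise, different moments behave differently. For instance, the $p$-th moment of $dx=-ax\,dt+x\,dw$ decays exactly when $p<1+2a$. For uncontrolled equations, moment stability is characterized by homogeneous Lyapunov functions \cite{Kh}. For controlled diffusions, smooth control Lyapunov functions are the standard tool for feedback design \cite{Fl}, but converse theorems that start from open-loop controls, such as \cite{Ce}, give only semicontinuous functions. For scalar discrete-time systems, the dependence of stabilizability on the moment is studied in \cite{RS}. Nonlinear controllers are known to outperform linear ones under multiplicative observation noise \cite{DPRZ} and in robust control \cite{BM}. We know of no earlier characterization of $p$-th moment feedback stabilizability of linear It\^o systems by observability for $p\ne2$.

Our contributions are the following.
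a) We prove the invariance of observability in $L^q$, $1<q\le\infty$, for arbitrary filtrations and in Hilbert spaces (Theorem \ref{thm-inv}). This contains the invariance theorems of \cite{GYZ,GY}.
b) Our principal result, Theorem \ref{thm-main}, extends the equivalence theorem of \cite{GYZ} to every $p\in[1,\infty)$ in finite dimensions, and to every $p\in(1,\infty)$ in Hilbert spaces when the control acts only in the drift. The feedback is static, homogeneous and globally Lipschitz, and it can be chosen with a decay rate arbitrarily close to the optimal one (Corollary \ref{cor-rate}).
c) We show that neither the class of feedbacks nor the range of $p$ can be improved in general (Proposition \ref{prop-sharp}).

When the control enters the diffusion, the optimal feedback depends on the Hessian of a value function that need not be smooth. Mollifying this function need not preserve the required inequality, which is not convex in the unknown. We work on the side of the BSDE, where the corresponding condition is a family of \emph{linear} inequalities. We smooth there and return by the Legendre transform. Several ingredients come from elsewhere. Convex duality in stochastic control goes back to Bismut \cite{Bi}, and conjugate Lyapunov functions for differential inclusions appear in \cite{GTHL}. Smoothing of subsolutions of Bellman equations is due to Krylov \cite{Kr}, and averaging over rotations is a standard device of convex geometry \cite{Sch}.

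Section \ref{Se2} collects preliminary facts, and Section \ref{Se3} states the results. The two theorems are proved in Sections \ref{Se4} and \ref{Se5}. The examples are treated in the Appendix (Section \ref{Se6}).

\medskip
{\bf Notations.}
Let $X$ and $U$ be real separable Hilbert spaces, let $d\in\{1,2,\dots,\infty\}$, and let $X^d$ be the Hilbert sum of $d$ copies of $X$. The operator $A$ generates a $C_0$-semigroup $S(\cdot)$ on $X$. The operators $B:U\to X$, $C=(C_i):X\to X^d$ and $D=(D_i):U\to X^d$ are linear and bounded.

By a \emph{filtered probability space} we mean a tuple $\TT=(\Omega,\F,\{\F_t\}_{t\ge0},\PP,w)$ satisfying the usual conditions, where $w=(w^i)_{i=1}^d$ is an adapted family of independent standard Brownian motions whose increments after $t$ are independent of $\F_t$. The filtration may be larger than the augmented natural filtration $\{\F^w_t\}$, and $\F_0$ may be nontrivial. Replacing $\F_t$ by $\F_t^w$ gives the \emph{natural space} $\TT^w$. We consider on $\TT$ the system
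\begin{equation}\label{sys}
dx(t)=(Ax(t)+Bu(t))\,dt+\sum_{i=1}^d(C_ix(t)+D_iu(t))\,dw^i(t),\qquad x(0)=x_0,
\end{equation}
and write $x(\cdot;u,x_0)$ for its mild solution. The set $\cU$ consists of the progressively measurable $U$-valued processes that are bounded on $\Omega\times[0,T]$ for each $T$.

The symbol $\|\cdot\|_r$ denotes the $L^r(\Omega)$-norm of a random variable, and the $L^r(\Omega\times(0,T))$-norm of a process on the interval $(0,T)$ under discussion. The value $+\infty$ is allowed. We write $L^r_{\F_t}$ for $L^r(\Omega,\F_t,\PP;X)$. Except in the discussion of $p<1$, we have $1\le p<\infty$ and $1/p+1/q=1$. A \emph{feedback} is a globally Lipschitz map $K:X\to U$ with $K(0)=0$, and $x_K(\cdot;x_0)$ is the solution of \eqref{sys} with $u=K(x)$.

\section{Preliminaries}\label{Se2}

\subsection{The state equation}

We use the standard theory of mild solutions \cite[Chapters 7 and 9]{DZ}. For $r\ge2$ the solution of \eqref{sys} is continuous in $t$ with values in $L^r$, and
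\begin{equation}\label{est}
\sup_{t\le T}\|x(t;u,x_0)\|_r\le c(r,T)\big(\|x_0\|_r+\|u\|_r\big).
\end{equation}
Write $x(t;u,x_0)=\Phi(t,0)x_0+L_tu$, where $\Phi(t,s)$ is the solution operator of the uncontrolled equation. Applying \eqref{est} to $1_G\xi$ with $G\in\F_s$ gives $\E[|\Phi(t,s)\xi|^2\,|\,\F_s]\le c(T)|\xi|^2$ for $s\le t\le T$. By Jensen's inequality, $\Phi(t,s)$ is therefore bounded from $L^r_{\F_s}$ to $L^r_{\F_t}$ for every $r\in[1,\infty)$. If $D=0$, Duhamel's formula $L_tu=\int_0^t\Phi(t,s)Bu(s)\,ds$ gives
\begin{equation}\label{duh}
\|L_tu\|_p\le c(p,T)\,t^{1/q}\,\|u\|_{L^p(\Omega\times(0,t))},\qquad t\le T .
\end{equation}
For a feedback $K$ and $x_0\in X$, the process $x_K$ is Markov, its law does not depend on $\TT$, it is continuous in every $L^r$ with $r<\infty$, and $\|x_K(t;x_0)\|_r\le c(r,T,K)|x_0|$ for $t\le T$.

\begin{lemma}\label{lem-proj}
Let $u\in\cU$ and $x_0\in L^1_{\F_0}$, and let $\bar u$ be a progressive version of $\E[u(t)|\F^w_t]$. Then $\E[x(T;u,x_0)\,|\,\F^w_T]=x(T;\bar u,\E x_0)$.
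\end{lemma}

\begin{proof}
By density we may assume $x_0\in L^2_{\F_0}$. If $\xi$ is integrable and $\F_t$-measurable with $t\le T$, then $\E[\xi|\F^w_T]=\E[\xi|\F^w_t]$, because the later increments of $w$ are independent of $\F_t$. It follows that
\[
\E\Big[\int_0^tg\,dw^i\,\Big|\,\F_T^w\Big]=\int_0^t\E[g(s)|\F_s^w]\,dw^i(s),
\]
first for step processes $g$ and then by It\^o's isometry. Conditioning the mild form of \eqref{sys} on $\F^w_T$ and using uniqueness gives the claim.
\end{proof}

\subsection{The dual system}

On a natural space, the dual-observation system of \eqref{sys} is
\begin{equation}\label{bsde}
\begin{cases}
dy=-\big(A^*y+\sum_iC_i^*Y_i\big)dt+\sum_iY_i\,dw^i,\qquad y(T)=y_1,\\
z=B^*y+\sum_iD_i^*Y_i .
\end{cases}
\end{equation}
Only $y(0)$ and $z$ enter the observability inequality. To cover all filtrations and exponents at once, we define them by transposition, in the spirit of \cite{LZ}. Let $y_1\in L^q_{\F_T}$. The operator $\Phi(T,0)$ is bounded on $L^p$, and $L_T$ is bounded on $L^{p\vee2}$. Hence there are a unique $y(0)\in L^q_{\F_0}$ and a unique progressive $z\in L^{q\wedge2}(\Omega\times(0,T);U)$ such that
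\begin{equation}\label{trans}
\E\ip{x(T;u,x_0)}{y_1}=\E\ip{x_0}{y(0)}+\E\int_0^T\ip{u}{z}\,dt
\qquad\text{for all }x_0\in L^p_{\F_0},\ u\in\cU .
\end{equation}
When $y_1\in L^2$ and the filtration is natural, It\^o's formula shows that these are the $y(0)$ and $z$ of \eqref{bsde}.

The next lemma is an $L^p$ form of the duality used in \cite{TWX,GYZ}.

\begin{lemma}\label{lem-dual}
Fix $\TT$, $T>0$, $c>0$ and $\delta\ge0$. The inequality
\begin{equation}\label{obs}
\|y(0)\|_q\le c\|z\|_q+\delta\|y_1\|_q\qquad\text{for all }y_1\in L^q_{\F_T}
\end{equation}
holds if and only if, for all $x_0\in L^p_{\F_0}$,
\begin{equation}\label{con}
\inf\big\{\|x(T;u,x_0)\|_p:\ u\in\cU,\ \|u\|_p\le c\|x_0\|_p\big\}\le\delta\|x_0\|_p .
\end{equation}
\end{lemma}

\begin{proof}
Let $\|x_0\|_p=1$. The left side of \eqref{con} is the distance from $0$ to a convex subset of $L^p_{\F_T}$. By the Hahn--Banach theorem and \eqref{trans}, it equals
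\[
\sup_{\|y_1\|_q\le1}\ \inf_{u\in\cU,\ \|u\|_p\le c}\E\ip{x(T;u,x_0)}{y_1}
=\sup_{\|y_1\|_q\le1}\big(\E\ip{x_0}{y(0)}-c\|z\|_q\big).
\]
Taking the supremum over $x_0$, we see that \eqref{con} means $\|y(0)\|_q-c\|z\|_q\le\delta$ whenever $\|y_1\|_q\le1$. By homogeneity, this is \eqref{obs}.
\end{proof}

\subsection{Homogeneous Lyapunov functions}

Let $X=\R^n$ and $U=\R^m$. For $V\in C^2(\R^n\setminus\{0\})$ and $u\in\R^m$, put
\[
\cL^uV(x):=\ip{\nabla V(x)}{Ax+Bu}+\frac12\sum_i\ip{\nabla^2V(x)(C_ix+D_iu)}{C_ix+D_iu}.
\]

\begin{lemma}\label{lem-lyap}
Let $V$ be positively homogeneous of degree $p$, and positive and $C^2$ away from $0$. If a feedback $K$ satisfies $\cL^{K(x)}V(x)\le-\alpha V(x)$ for $x\ne0$, then $\E V(x_K(t;x_0))\le e^{-\alpha t}V(x_0)$.
\end{lemma}

\begin{proof}
Apply It\^o's formula to $e^{\alpha t}V(x_K(t))$ up to the exit time from $\{1/j<|x|<j\}$. Then let $j\to\infty$, using Fatou's lemma and the fact that the origin is absorbing.
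\end{proof}

\section{Control problem and main results}\label{Se3}

\subsection{Observability}

\begin{definition}
The dual system is \emph{$\delta$-observable in $L^q$} on $[0,T]$ if \eqref{obs} holds for some $c>0$. We denote the infimum of all such $\delta$ by $\delta_p(T)$. The dual system is \emph{weakly observable in $L^q$} if $\delta_p(T)<1$ for some $T>0$.
\end{definition}

For $q=2$, weak observability is the notion introduced in \cite{GYZ}, since squaring \eqref{obs} changes $\delta^2$ by an arbitrarily small amount at the price of a larger $c$. Our first theorem covers both ways of writing the inequality.

\begin{theorem}\label{thm-inv}
Let $T>0$, $c>0$, $\delta\ge0$, $1<q\le\infty$, and let $r\in[1,q]$ be finite. Consider the inequality
\begin{equation}\label{obsr}
\|y(0)\|_q^r\le c\|z\|_q^r+\delta\|y_1\|_q^r\qquad\text{for all }y_1\in L^q_{\F_T}.
\end{equation}
The following statements are equivalent:
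\begin{enumerate}
\item[$(i)$] Inequality \eqref{obsr} holds on some filtered probability space.
\item[$(ii)$] Inequality \eqref{obsr} holds on every filtered probability space.
\end{enumerate}
In particular, $\delta_p(T)$ and the optimal constant $c$ do not depend on $\TT$.
\end{theorem}

\begin{remark}\label{rem-shift}
For $s\ge0$, the filtration $\{\F_{s+t}\}_{t\ge0}$ and the process $w(s+\cdot)-w(s)$ again form a filtered probability space. So Theorem \ref{thm-inv} includes invariance under time shifts. Taking $q=r=2$ gives the invariance theorem of \cite{GYZ}, and taking also $\delta=0$ gives \cite[Theorem 1.5]{GY}.
\end{remark}

\subsection{Approximate null controllability with cost and stabilizability}

\begin{definition}
Let $0<p<\infty$, and fix $\TT$.
\begin{enumerate}
\item[$(i)$] System \eqref{sys} is \emph{approximately null controllable with cost in $L^p$} if for each $\delta\in(0,1)$ there are $T,c>0$ with the following property. For every $x_0\in X$, some $u\in\cU$ satisfies $\|u\|_p\le c|x_0|$ and $\|x(T;u,x_0)\|_p\le\delta|x_0|$.
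\item[$(ii)$] System \eqref{sys} is \emph{feedback stabilizable in $L^p$} if there are a feedback $K$ and $M,\alpha>0$ such that $\|x_K(t;x_0)\|_p\le Me^{-\alpha t}|x_0|$ for all $t\ge0$ and $x_0\in X$.
\end{enumerate}
\end{definition}

\begin{theorem}\label{thm-main}
Let $1\le p<\infty$, and assume one of the following:
\begin{enumerate}
\item[\rm(A1)] $X=\R^n$ and $U=\R^m$;
\item[\rm(A2)] $D=0$ and $p>1$.
\end{enumerate}
Then the following statements are equivalent:
\begin{enumerate}
\item[$(i)$] On every $\TT$, system \eqref{sys} is feedback stabilizable in $L^p$.
\item[$(ii)$] On every $\TT$, system \eqref{sys} is approximately null controllable with cost in $L^p$.
\item[$(iii)$] On some $\TT$, system \eqref{sys} is approximately null controllable with cost in $L^p$.
\item[$(iv)$] On some $\TT$, the dual system is weakly observable in $L^q$.
\end{enumerate}
The feedback in $(i)$ can be chosen positively homogeneous of degree one and independent of $\TT$. Under {\rm(A1)}, these statements are also equivalent to each of the following:
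\begin{enumerate}
\item[$(v)$] There are $\TT$ and $T>0$ such that, for each unit vector $x_0$, some $u\in\cU$ satisfies $\|x(T;u,x_0)\|_p<1$.
\item[$(vi)$] There is a norm $N$ on $\R^n$, of class $C^\infty$ away from $0$, such that $\inf_{u\in\R^m}\cL^u(N^p)(x)<0$ for all $x\neq0$.
\end{enumerate}
In that case one can take $K(x)=P(x)/|x|^{2j}$, where $P$ is a homogeneous polynomial map of degree $2j+1$ for some $j\ge0$.
\end{theorem}

The growth rate of a feedback $K$ is
\[
\omega_p(K):=\limsup_{t\to\infty}\frac1t\log\sup_{x_0\ne0}\frac{\|x_K(t;x_0)\|_p}{|x_0|}.
\]

\begin{corollary}\label{cor-rate}
Under {\rm(A1)} or {\rm(A2)},
\[
\inf_K\omega_p(K)=\inf_{T>0}\frac1T\log\delta_p(T)\in[-\infty,\infty).
\]
The left side is unchanged if $K$ is required to be positively homogeneous of degree one.
\end{corollary}

For $p=2$ and under (A1), linear-quadratic theory provides a linear stabilizer, as in \cite{GYZ}. The next proposition shows that this is special to $p=2$, and that the condition $p\ge1$ is necessary.

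\begin{proposition}\label{prop-sharp}
\begin{enumerate}
\item[$(i)$] Let $1\le p<\infty$, $p\ne2$, and $\gamma:=(p-2)^2/12$. There is a system with $n=m=2$ and $d=3$ for which some feedback gives $\E|x(t)|^p\le e^{-\gamma t}|x_0|^p$, whereas
\[
\max_{|x_0|=1}\E|x(t)|^p\ge e^{\gamma t},\qquad t\ge0,
\]
under every law $u(t)=F(t)x(t)$ with $F$ deterministic, measurable and locally bounded. No feedback that is differentiable at $0$ stabilizes this system in $L^p$.
\item[$(ii)$] The system $dx_1=u\,dw$, $dx_2=u\,dt$ is approximately null controllable with cost in $L^p$ for every $p\in(0,1)$. However, for every continuous $K:\R^2\to\R$, the closed loop has a maximal weak solution with $|x(t)|\ge|x(0)|>0$ throughout its lifetime.
\end{enumerate}
\end{proposition}

\begin{remark}
The implications $(i)\Rightarrow(ii)\Leftrightarrow(iii)\Leftrightarrow(iv)$ in Theorem \ref{thm-main} are proved below without (A1) or (A2). We do not settle whether $(iv)$ implies $(i)$ in infinite dimensions when $D\ne0$ or $p=1$.
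\end{remark}

\section{The proof of Theorem \ref{thm-inv}}\label{Se4}

\begin{proof}[{\bf Proof of Theorem \ref{thm-inv}}]
Suppose that \eqref{obsr} holds on $\TT$.

\step{Step 1: The inequality holds on $\TT^w$.}
Let $y_1\in L^q_{\F^w_T}$, and let $(y(0),z)$ be defined by \eqref{trans} on $\TT^w$. Then $y(0)$ is deterministic. For data $(u,x_0)$ on $\TT$, Lemma \ref{lem-proj} gives
\[
\E\ip{x(T;u,x_0)}{y_1}=\E\ip{x(T;\bar u,\E x_0)}{y_1}
=\E\ip{x_0}{y(0)}+\E\int_0^T\ip{u}{z}\,dt .
\]
So the same pair solves \eqref{trans} on $\TT$, and it satisfies \eqref{obsr}.

\step{Step 2: The inequality holds on every natural space.}
On a natural space, each terminal datum is almost surely a Borel functional of $w$. Each progressive process is almost everywhere a non-anticipative Borel functional of $w$. Substituting another Brownian motion $w'$ for $w$ in these functionals gives bijections that preserve expectations and all the norms involved. These bijections commute with stochastic integration, as one sees on step processes. By Picard iteration they commute with $(u,x_0)\mapsto x(T;u,x_0)$, and by \eqref{trans} they commute with $y_1\mapsto(y(0),z)$. Hence \eqref{obsr} transfers.

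\step{Step 3: The inequality holds on every space.}
Now let $\TT$ be arbitrary, and let $(y(0),z)$ correspond to $y_1\in L^q_{\F_T}$. We may assume $\|z\|_q<\infty$. Take $G\in\F_0$ with $\PP(G)>0$. Restricting $\TT$ to $G$, with the measure $\PP_G:=\PP(\cdot|G)$, gives a filtered probability space, because $w$ is independent of $G$. Testing \eqref{trans} with data supported in $G$ shows that the restrictions of $y(0)$ and $z$ correspond to the restriction of $y_1$.

On this new space, test \eqref{trans} with deterministic $x_0$ and $\{\F^w_t\}$-progressive $u$. We find that, on the associated natural space, the terminal datum $\E_G[y_1|\F^w_T]$ corresponds to the pair $(\E_Gy(0),\bar z)$. Here $\bar z$ is the conditional expectation of $z$, under $\PP_G\otimes dt/T$, given the natural progressive $\sigma$-field. Conditional expectations contract $L^q$-norms, so Step 2 yields
\begin{equation}\label{atom}
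|\E_Gy(0)|^r\le c\|z\|_{q,G}^r+\delta\|y_1\|_{q,G}^r ,
\end{equation}
where the subscript $G$ refers to $\PP_G$.

Let $\pi$ be a finite $\F_0$-measurable partition of $\Omega$. Regard \eqref{atom} as an inequality between functions that are constant on the atoms of $\pi$, and take $L^{q/r}(\Omega)$-norms. By Minkowski's inequality,
\[
\big\|\E[y(0)|\pi]\big\|_q^r\le c\|z\|_q^r+\delta\|y_1\|_q^r .
\]
Since $X$ is separable, there are increasing finite partitions $\pi_j$ that generate $\sigma(y(0))$. Then $\E[y(0)|\pi_j]\to y(0)$ almost surely. The $L^q$-norm is lower semicontinuous under almost sure convergence, so \eqref{obsr} follows.
\end{proof}

\section{The proof of Theorem \ref{thm-main}}\label{Se5}

\subsection{The implications that hold for all systems}\label{Se51}

{\bf $(i)\Rightarrow(ii)$.}
Given $\delta$, choose $T$ with $Me^{-\alpha T}<\delta$. The control $u=K(x_K(\cdot;x_0))$ satisfies $\|u\|_p\le c(T)|x_0|$. Its truncations $u1_{\{|u|\le j\}}$ belong to $\cU$ and converge to $u$ in $L^{p\vee2}$. By \eqref{est}, they have the required properties for large $j$.

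\step{$(ii)\Rightarrow(iii)\Rightarrow(iv)$.}
The first implication is trivial. For the second, take $\delta=1/2$. By Lemma \ref{lem-proj} and Jensen's inequality, replacing $u$ by $\bar u$ increases neither $\|u\|_p$ nor $\|x(T)\|_p$. So \eqref{con} holds on $\TT^w$, where all initial states are deterministic. Lemma \ref{lem-dual} gives $(iv)$.

\step{$(iv)\Rightarrow(ii)$.}
Suppose that \eqref{obs} holds with $\delta<1$, and fix $\delta_1\in(\delta,1)$ and any $\TT$. By Theorem \ref{thm-inv} and Remark \ref{rem-shift}, inequality \eqref{obs} holds with the same constants on each interval $[jT,(j+1)T]$. Apply Lemma \ref{lem-dual} on these intervals in succession. For each $x_0\in X$ we obtain $u\in\cU$ such that
\begin{equation}\label{iter}
\|x(jT;u,x_0)\|_p\le\delta_1^j|x_0|,\qquad
\|u\|_{L^p(\Omega\times(jT,(j+1)T))}\le c\,\delta_1^j|x_0|,\qquad j\ge0 .
\end{equation}
This proves $(ii)$.

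\subsection{The finite-dimensional case}

Assume (A1). Clearly $(ii)\Rightarrow(v)$. We prove $(v)\Rightarrow(vi)$ in Steps 1--5 and $(vi)\Rightarrow(i)$ in Step 6. By Lemma \ref{lem-proj} we may work on a natural space.

\step{Step 1: Uniformity, and reduction to $p>1$.}
For fixed $u\in\cU$, the map $(x_0,t,r)\mapsto\|x(t;u,x_0)\|_r$ is continuous on $\R^n\times[0,\infty)\times[1,\infty)$, because all moments are locally bounded. Extend the controls in $(v)$ by zero after $T$, and take a finite cover of the unit sphere. We obtain $\delta<1$ and $\tau,M>0$ such that each unit vector $x_0$ admits a control with
\begin{equation}\label{unif}
|u|\le M,\qquad \|x(t;u,x_0)\|_r\le\delta\quad\text{for }t\in[T,T+\tau],\ r\in[p,p+\tau].
\end{equation}
Thus $(v)$ for $p=1$ implies $(v)$ for some exponent $r>1$. Moreover, the chain rule gives $\cL^u(N^r)\ge rN^{r-1}\cL^uN$, so $(vi)$ for $r$ implies $(vi)$ for $p=1$. In Steps 2--5 we may therefore assume $1<p,q<\infty$.

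\step{Step 2: A convex storage function for the dual system.}
For $\eta\in\R^n$ and $Y=(Y_i)\in(\R^n)^d$, put
\[
b(\eta,Y):=-A^\top\eta-\sum_iC_i^\top Y_i,\qquad \zeta(\eta,Y):=B^\top\eta+\sum_iD_i^\top Y_i .
\]
We read \eqref{bsde} forward in time, with a bounded progressive process $Y$ as its input:
\begin{equation}\label{fwd}
dy=b(y,Y)\,dt+\sum_iY_i\,dw^i,\qquad y(0)=\eta .
\end{equation}
For $\eta\ne0$, take $x_0=\eta/|\eta|$ and the control in \eqref{unif}. It\^o's formula for $\ip{x}{y}$ gives
\[
|\eta|\le\delta\|y(t)\|_q+M\,\E\int_0^t|\zeta(y,Y)|\,ds,\qquad t\in[T,T+\tau].
\]
Since $\delta<1$, there are $\gamma,k>0$ such that, for all $\eta$, all $Y$ and all $t\in[T,T+\tau]$,
\begin{equation}\label{low}
J_t(\eta,Y):=\E|y(t)|^q+k\,\E\int_0^t|\zeta(y,Y)|^q\,ds\ \ge\ (1+2\gamma)|\eta|^q .
\end{equation}
Define $J_t$ by the same formula for all $t\ge0$, and set
\[
W_t(\eta):=\inf_YJ_t(\eta,Y),\qquad W(\eta):=\int_0^TW_t(\eta)\,dt .
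\]
The function $(t,\eta)\mapsto W_t(\eta)$ is upper semicontinuous, hence Borel. Since $y$ is linear in $(\eta,Y)$, each $W_t$ is convex, even and homogeneous of degree $q$. The choice $Y=0$ gives
\begin{equation}\label{up}
0\le W_t(\eta)\le(1+c_0t)|\eta|^q,\qquad t\le T+\tau .
\end{equation}
So $W$ is convex, even and $q$-homogeneous, and $0\le W\le c_1|\cdot|^q$. By convexity,
\begin{equation}\label{lip}
|W(\eta)-W(\eta')|\le c(q,c_1)(|\eta|+|\eta'|)^{q-1}|\eta-\eta'| .
\end{equation}

We claim that there is $h_0>0$ such that, for every $\eta$, every \emph{constant} input $Y$ and every $h\le h_0$,
\begin{equation}\label{diss}
\E W(y(h))-W(\eta)\ge\gamma h|\eta|^q-kT\,\E\int_0^h|\zeta(y,Y)|^q\,ds .
\end{equation}
Fix $t\le T$. Each $J_t(\cdot,Y')$ is continuous, so by the Lindel\"of property there are inputs $Y^1,Y^2,\dots$ with $W_t=\inf_jJ_t(\cdot,Y^j)$. Use $Y$ on $[0,h]$. After time $h$, use the copy of $Y^j$ driven by $w(h+\cdot)-w(h)$, where $j\le l$ is the first index minimizing $J_t(y(h),Y^j)$. This is a bounded progressive input. Letting $l\to\infty$ and using dominated convergence, we get
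\[
W_{t+h}(\eta)\le\E W_t(y(h))+k\,\E\int_0^h|\zeta(y,Y)|^q\,ds .
\]
Integrate over $t\in[0,T]$. If $h\le\tau$ and $c_0h\le\gamma$, then \eqref{low} and \eqref{up} give
\[
\int_0^TW_{t+h}(\eta)\,dt=W(\eta)+\int_T^{T+h}W_t(\eta)\,dt-\int_0^hW_t(\eta)\,dt\ge W(\eta)+\gamma h|\eta|^q .
\]
This proves \eqref{diss}.

\step{Step 3: Smoothing.}
For $\varphi\in C^2(\R^n\setminus\{0\})$, put
\[
\cM^Y\varphi(\eta):=\ip{\nabla\varphi(\eta)}{b(\eta,Y)}+\frac12\sum_i\ip{\nabla^2\varphi(\eta)Y_i}{Y_i}.
\]
We show that for each $R>0$ there is a convex, even, $q$-homogeneous function $W^R$, smooth away from $0$, such that $0\le W^R\le c_1|\cdot|^q$ and
\begin{equation}\label{smooth}
\cM^YW^R(\eta)\ge\gamma/2\qquad\text{whenever }|\eta|=1,\ |Y|\le R,\ \zeta(\eta,Y)=0 .
\end{equation}
Let $\rho$ be a smooth probability density on the orthogonal group $O(n)$, with respect to Haar measure, supported in $\{|g-I|\le\varepsilon\}$ with $\varepsilon\le1$. Set
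\[
W^R(\eta):=\int_{O(n)}W(g\eta)\rho(g)\,dg .
\]
Convexity, evenness, homogeneity and the bound are inherited from $W$. For a unit vector $e$, the function $g'\mapsto W^R(g'e)=\int W(ge)\rho(gg'^{-1})\,dg$ is smooth. Since $g'\mapsto g'e$ is a submersion onto the sphere, $W^R$ is smooth away from $0$.

Fix $(\eta,Y)$ as in \eqref{smooth} and $g$ in the support of $\rho$. Let $y$ solve \eqref{fwd} with data $(\eta,Y)$, and let $y_g$ solve it with data $(g\eta,gY)$, where $gY:=(gY_i)$. Below, $c_R$ denotes constants independent of $\varepsilon,g,\eta,Y$ and $h\le h_0$. The processes $y_g$ and $gy$ have the same initial value and the same martingale part. Their difference $\Delta$ solves
\[
\Delta'=-A^\top\Delta+b(gy,gY)-g\,b(y,Y),\qquad\Delta(0)=0 .
\]
The forcing term is bounded by a constant times $\varepsilon(|y|+|Y|)$. Hence $\|\Delta(h)\|_q\le c_R\varepsilon h$, and \eqref{lip} gives
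\[
|\E W(y_g(h))-\E W(gy(h))|\le c_R\varepsilon h .
\]
Since $\zeta$ is linear and $\zeta(\eta,Y)=0$, we also have $\|\zeta(y_g(s),gY)\|_q\le c_R(\varepsilon+\sqrt s)$. Apply \eqref{diss} to $(g\eta,gY)$ and average over $g$. We obtain
\[
\frac{\E W^R(y(h))-W^R(\eta)}h\ge\gamma-c_R\varepsilon-c_R(\varepsilon+\sqrt h)^q .
\]
As $h\downarrow0$, the left side tends to $\cM^YW^R(\eta)$. This follows from It\^o's formula applied to a smooth cut-off of $W^R$ near $\eta$. The remainder is $o(h)$, because $W^R$ has polynomial growth and $\PP(|y(h)-\eta|>1/2)$ decays faster than any power of $h$. Choosing $\varepsilon$ small in terms of $R$ proves \eqref{smooth}.

\step{Step 4: Removing the bound on $Y$.}
Let $\varphi(\eta):=|\eta|^q$. On the unit sphere, $\nabla^2\varphi\ge q\min\{1,q-1\}I$. So there are $a,c_2>0$ with
\[
\cM^Y\varphi(\eta)\ge a|Y|^2-c_2\qquad\text{for }|\eta|=1\text{ and all }Y.
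\]
The function $W^R$ is convex and bounded by $c_1|\cdot|^q$, so its gradient on the sphere is bounded independently of $R$. Hence
\[
\cM^YW^R(\eta)\ge-c_3(1+|Y|)\qquad\text{for }|\eta|=1\text{ and all }Y,
\]
where $c_3$ does \emph{not} depend on $R$. Put $\beta:=\gamma/(4c_2)$, and then choose $R$ so that $\beta(as^2-c_2)>c_3(1+s)$ for all $s\ge R$. Let $H:=W^R+\beta\varphi$. We use \eqref{smooth} for $|Y|\le R$, the choice of $R$ for $|Y|>R$, and then homogeneity. This gives
\begin{equation}\label{cert}
\cM^YH(\eta)>0\qquad\text{whenever }\eta\ne0\text{ and }\zeta(\eta,Y)=0 .
\end{equation}

\step{Step 5: The Legendre transform.}
The function $H$ is even, $q$-homogeneous, strictly convex and superlinear. Away from $0$ it is smooth with positive definite Hessian. Thus $\nabla H$ is a diffeomorphism of $\R^n\setminus\{0\}$. The Legendre transform $V:=H^*$ is convex, even and $p$-homogeneous, and it is positive and smooth away from $0$. Consequently $N:=V^{1/p}$ is a norm. For $x\neq0$ and $\eta:=\nabla V(x)$, we have
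\[
\eta\ne0,\qquad\nabla H(\eta)=x,\qquad\nabla^2H(\eta)=(\nabla^2V(x))^{-1}.
\]

Fix $x\ne0$. The function $u\mapsto\cL^uV(x)$ is a convex polynomial of degree at most two. If it is unbounded below, there is nothing to prove. Otherwise it has a minimizer $u$. Put $\sigma_i:=C_ix+D_iu$ and $Y_i:=\nabla^2V(x)\sigma_i$. The first-order condition at $u$ is exactly $\zeta(\eta,Y)=0$. Moreover,
\begin{align*}
\cL^uV(x)+\cM^YH(\eta)
&=\ip{\eta}{Ax+Bu}-\Big\langle x,A^\top\eta+\sum_iC_i^\top Y_i\Big\rangle+\sum_i\ip{\sigma_i}{Y_i}\\
&=\ip{u}{\zeta(\eta,Y)}=0 .
\end{align*}
By \eqref{cert}, $\cL^uV(x)<0$. This proves $(vi)$.

\step{Step 6: $(vi)\Rightarrow(i)$.}
Let $p\ge1$ and $V=N^p$. We use Artstein's patching argument \cite{Ar}. Since $V$ is convex, the set of $u$ with $\cL^uV(x)<0$ is convex. It is nonempty, and each of its elements remains in it when $x$ is slightly perturbed. A partition of unity therefore gives a continuous map $K_0$ on the unit sphere with $\cL^{K_0(x)}V(x)<0$. Because $\cL^{-u}V(-x)=\cL^uV(x)$, convexity lets us replace $K_0$ by its odd part.

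Approximate $K_0$ uniformly on the sphere by an odd polynomial map, closely enough to keep the strict inequality. Multiplying its monomials by powers of $|x|^2$, we get a homogeneous polynomial map $P$ of some degree $2j+1$ with the same values on the sphere. Then $K(x):=P(x)/|x|^{2j}$ is homogeneous of degree one and globally Lipschitz. By compactness and homogeneity, $\cL^{K(x)}V(x)\le-\alpha V(x)$ for some $\alpha>0$. Lemma \ref{lem-lyap} gives $(i)$. \qed

\subsection{The Hilbert space case}

Assume (A2) and $(iv)$. We construct a feedback on a natural space. This suffices, because the closed-loop law does not depend on $\TT$. In this subsection, $c$ denotes generic constants.

\step{Step 1: The value function has a H\"older continuous gradient.}
Define
\[
V(\xi):=\inf_{u\in\cU}\E\int_0^\infty\big(|x(t;u,\xi)|^p+|u(t)|^p\big)\,dt,\qquad\xi\in X .
\]
By \eqref{iter} and \eqref{duh}, $0\le V(\xi)\le c|\xi|^p$. The function $V$ is convex and $p$-homogeneous, hence continuous. For vectors $v,v'$ of a Hilbert space,
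\[
|v+v'|^p+|v-v'|^p-2|v|^p\le
\begin{cases}2|v'|^p,&p\le2,\\ c\,(|v|^{p-2}|v'|^2+|v'|^p),&p\ge2 .\end{cases}
\]
Take almost optimal controls for $\xi$ and for $e$, and use their sum and difference for $\xi\pm e$. With $s:=p\wedge2$, H\"older's inequality gives
\[
V(\xi+e)+V(\xi-e)-2V(\xi)\le c|e|^s
\]
for $\xi,e$ in any fixed bounded set. For a subgradient $g$ at $\xi$, the left side dominates $V(\xi+e)-V(\xi)-\ip ge\ge0$. Since $s>1$, the function $V$ is Fr\'echet differentiable. If $|e|=|\xi'-\xi|$, then by convexity
\[
\ip{\nabla V(\xi')-\nabla V(\xi)}{e}\le V(\xi'+e)-V(\xi)-\ip{\nabla V(\xi)}{\xi'+e-\xi}\le c|e|^s .
\]
So $\nabla V$ is H\"older continuous on bounded sets. By homogeneity, $|\nabla V(\xi)|\le c|\xi|^{p-1}$.

\step{Step 2: Choice of the feedback.}
Put $\beta(\xi):=B^*\nabla V(\xi)/p$ and $K_0:=-|\beta|^{q-2}\beta$, with $K_0=0$ where $\beta=0$. The map $K_0$ is homogeneous of degree one and H\"older continuous on the unit sphere, with some exponent $\nu\in(0,1]$.

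Its restriction to a maximal $\varepsilon$-separated subset of the sphere is Lipschitz with constant $c\varepsilon^{\nu-1}$. By Kirszbraun's theorem \cite[Chapter 1]{BL}, a Lipschitz map from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same constant. The extension differs from $K_0$ by at most $c\varepsilon^\nu$ on the sphere. Restrict it to the sphere and extend it by positive homogeneity. This gives a feedback $K$ with $|K(\xi)-K_0(\xi)|\le c\varepsilon^\nu|\xi|$. For small $\varepsilon$,
\begin{equation}\label{choice}
p\ip{\beta(\xi)}{K(\xi)}\le-p|\beta(\xi)|^q+\tfrac12|\xi|^p,\qquad\xi\in X .
\end{equation}

\step{Step 3: Infinitesimal decay.} We prove that
\begin{equation}\label{dini}
\limsup_{h\downarrow0}\frac{\E V(x_K(h;\xi))-V(\xi)}h\le-\frac12|\xi|^p,
\end{equation}
and that the quotient is at most $c|\xi|^p$ for all $h\le1$. The argument uses only convexity and the continuity of $\nabla V$.

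Fix $\xi\ne0$, and write $\beta=\beta(\xi)$ and $x^0(h)=\Phi(h,0)\xi$. Norms of controls are taken on $(0,h)$. Let $G_h$ be either $\nabla V(x^0(h))$ or $\nabla V(x_K(h;\xi))$. Then $\|G_h\|_q\le c|\xi|^{p-1}$, and $G_h\to\nabla V(\xi)$ in $L^q$ as $h\downarrow0$. We have $\E L_hu=\int_0^hS(h-s)B\,\E u(s)\,ds$, and $S(\cdot)^*$ is strongly continuous. Together with \eqref{duh}, this gives
\begin{align}
\Big|\E\ip{G_h}{L_hu}-p\,\E\int_0^h\ip\beta u\,ds\Big|&\le o(1)\,h^{1/q}\|u\|_p,\label{first}\\
|\E\ip{G_h}{L_hu}|&\le c|\xi|^{p-1}h^{1/q}\|u\|_p,\label{first2}
\end{align}
where $o(1)$ does not depend on $u$.

Choose $u=u_h\in\cU$ with cost at most $V(\xi)+h^2|\xi|^p$, and let $x$ be its trajectory. Once the path of $w$ on $[0,h]$ is frozen, $u(h+\cdot)$ is an admissible control for the Brownian motion $w(h+\cdot)-w(h)$. So the cost incurred after time $h$ is at least $\E V(x(h))$. By convexity of $V$,
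\[
V(\xi)+h^2|\xi|^p\ge\E\int_0^h|x|^p\,ds+\|u\|_p^p+\E V(x^0(h))+\E\ip{\nabla V(x^0(h))}{L_hu}.
\]
Since $\|u\|_p\le c|\xi|$, estimate \eqref{duh} shows that $\sup_{s\le h}\|x(s)-\xi\|_p\to0$. The first term on the right is therefore $h(|\xi|^p+o(1))$. Use \eqref{first} and the inequality $a^p-pab\ge-(p-1)b^q$ for $a,b\ge0$. We obtain
\begin{equation}\label{free}
\E V(x^0(h))-V(\xi)\le h\big(-|\xi|^p+(p-1)|\beta|^q+o(1)\big).
\end{equation}
Next, $x_K(h)=x^0(h)+L_hK(x_K)$ and $\|K(x_K)\|_p\le ch^{1/p}|\xi|$. Convexity and \eqref{first} give
\begin{equation}\label{closed}
\E V(x_K(h))-\E V(x^0(h))\le\E\ip{\nabla V(x_K(h))}{L_hK(x_K)}=h\big(p\ip\beta{K(\xi)}+o(1)\big).
\end{equation}
Adding \eqref{free} and \eqref{closed} and using \eqref{choice} proves \eqref{dini}. If we use \eqref{first2} in place of \eqref{first}, the same computation bounds the left sides of \eqref{free} and \eqref{closed} by $ch|\xi|^p$, uniformly in $\xi$ and $h\le1$.

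\step{Step 4: Exponential decay.}
The functions $\phi(t):=\E V(x_K(t;x_0))$ and $\mu(t):=\E|x_K(t;x_0)|^p$ are continuous. By the Markov property, Step 3 and Fatou's lemma, the upper right Dini derivative of $\phi$ is at most $-\mu/2$. Hence
\[
\int_0^\infty\mu(t)\,dt\le2V(x_0)\le c|x_0|^p .
\]
We conclude by Datko's argument \cite{Da}. We have $\mu(t)\le c\mu(s)$ for $0\le t-s\le1$, so $\sup_t\mu(t)\le c|x_0|^p$. The Markov property then gives $\mu(t)\le c\mu(s)$ for all $s\le t$. Integrating in $s$ yields $t\mu(t)\le c|x_0|^p$. So there is $t_0$ with $\mu(t_0)\le\frac12|x_0|^p$ for all $x_0$. Iterating with the Markov property proves $(i)$, and the proof of Theorem \ref{thm-main} is complete. \qed

\subsection{The optimal decay rate}

\begin{proof}[{\bf Proof of Corollary \ref{cor-rate}}]
Suppose that $\omega_p(K)<\lambda$. For large $T$, we have $\|x_K(T;x_0)\|_p\le e^{\lambda T}|x_0|$ for all $x_0$. Truncating the control as in Section \ref{Se51} gives \eqref{con} on a natural space with $\delta=e^{\lambda T}$. By Lemma \ref{lem-dual}, $\delta_p(T)\le e^{\lambda T}$.

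Conversely, suppose that $\delta_p(T)<e^{\lambda T}$ for some $T$. Replacing $A$ by $A-\lambda I$ corresponds to the change $(x,u)\mapsto e^{-\lambda t}(x,u)$. By \eqref{trans}, it multiplies $y(0)$ by $e^{-\lambda T}$ and $z(t)$ by $e^{-\lambda(T-t)}$. The modified dual system is thus weakly observable. By Theorem \ref{thm-main}, a positively homogeneous feedback $K$ stabilizes the modified system. Since $K$ commutes with multiplication by $e^{-\lambda t}$, we get $\omega_p(K)<\lambda$ for the original system.
\end{proof}

\section{Appendix: Proof of Proposition \ref{prop-sharp}}\label{Se6}

\begin{proof}[{\bf Proof of $(i)$}]
Identify $\R^2$ with $\mathbb C$, and set
\[
\nu:=1-\frac2p,\qquad k:=\frac{27}{\nu^2}-1\ge26,\qquad\kappa:=\frac{3k}2,\qquad a:=-\frac p4\Big(1-\frac{2\nu^2}3\Big).
\]
Then $\gamma=p^2\nu^2/12$ and $pa+p^2/4=2\gamma$. Consider the real-linear system
\begin{equation}\label{ex}
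dx=\Big(a-\frac\kappa2\Big)x\,dt+\frac{u+\bar x}{\sqrt2}\,dw^1+i\,\frac{u-\bar x}{\sqrt2}\,dw^2+i\sqrt\kappa\,x\,dw^3 .
\end{equation}

\step{Step 1: The generator.}
Write $x=|x|e^{i\theta}$ and $\mu:=u\bar x/x^2$. The three diffusion coefficients $\sigma_j$ satisfy
\[
\sum_j(\sigma_j/x)^2=2\mu-\kappa,\qquad\sum_j|\sigma_j/x|^2=1+|\mu|^2+\kappa .
\]
So $\log x$ has drift $a-\mu$. The quadratic variations of $\log|x|$ and $\theta$ have densities $\frac12|1+\mu|^2$ and $s:=\frac12|1-\mu|^2+\kappa$, and their covariation has density $\operatorname{Im}\mu$. For smooth $2\pi$-periodic $h$, it follows that
\begin{equation}\label{gen}
\cL^u\big(|x|^ph(\theta)\big)=|x|^p\Big(\frac s2h''+(p-1)(\operatorname{Im}\mu)\,h'+Qh\Big),
\end{equation}
where
\[
Q:=p(a-\operatorname{Re}\mu)+\frac{p^2}4|1+\mu|^2=-\gamma+\frac{p^2}4|\mu+\nu|^2 .
\]
The feedback $K(x)=-\nu x^3/|x|^2$ gives $\mu=-\nu$. By Lemma \ref{lem-lyap}, $\E|x_K(t)|^p\le e^{-\gamma t}|x_0|^p$.

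\step{Step 2: Constant linear gains.}
A real-linear law has the form $u=fx+g\bar x$ with $f,g\in\mathbb C$. Then $\mu=fe^{-2i\theta}+ge^{-4i\theta}$. Let $\av$ denote the mean over $\theta$, and put
\[
\Lambda:=1+|f|^2+|g|^2,\qquad\psi:=e^{3i\theta}(1-\mu)=e^{3i\theta}-fe^{i\theta}-ge^{-i\theta}.
\]
We have
\[
\av Q=pa+\frac{p^2\Lambda}4,\qquad\av|\psi'|^2=\Lambda+8,\qquad|\psi|^2\le3\Lambda,
\]
\[
2s=|\psi|^2+3k,\qquad|s'|\le|\psi||\psi'|,\qquad|\operatorname{Im}\mu|\le|\psi| .
\]

Let $h_0$ be a positive smooth function on the circle. Let $h(t,\theta)$ be the expectation of $|x(t)|^ph_0(\arg x(t))$ when $x(0)=e^{i\theta}$. The fundamental matrix of the closed loop and its inverse have moments of all orders. So $h$ is positive, smooth in $\theta$ and $C^1$ in $t$, and $\partial_th$ equals the expression in parentheses in \eqref{gen}.

We estimate $\ell:=\log h$, following the idea behind the Donsker--Varadhan formula \cite{DV}. Integrating by parts and completing the square, we get
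\begin{align*}
\frac d{dt}\av\ell
&=\av\Big[\frac s2\ell'^2+\Big((p-1)\operatorname{Im}\mu-\frac{s'}2\Big)\ell'+Q\Big]\\
&\ge\av Q-\av\Big[\frac{|\psi|^2}{|\psi|^2+3k}\Big(p-1+\frac{|\psi'|}2\Big)^2\Big]\\
&\ge pa+\frac{p^2\Lambda}4-\frac\Lambda{\Lambda+k}\Big(p-1+\frac{\sqrt{\Lambda+8}}2\Big)^2 .
\end{align*}
Since $p\ge1$ and $\sqrt{\Lambda+8}\ge2$, the last square is at most $p^2(\Lambda+8)/4$. As $\Lambda\ge1$ and $k>8$,
\begin{equation}\label{gain}
\frac d{dt}\av\ell\ge pa+\frac{p^2}4\,\frac{\Lambda(k-8)}{\Lambda+k}
\ge pa+\frac{p^2}4\Big(1-\frac9{k+1}\Big)=\gamma .
\end{equation}

\step{Step 3: Time-varying gains and differentiable feedbacks.}
Let $F$ be a step function on $[0,t]$. Start from $h_0=1$ at time $t$, and apply \eqref{gain} on the intervals of constancy, from the last to the first. By the Markov property,
\[
\av\log\E|x(t;e^{i\theta})|^p\ge\gamma t ,
\]
so $\max_{|x_0|=1}\E|x(t)|^p\ge e^{\gamma t}$. A bounded measurable $F$ is an almost everywhere limit of uniformly bounded step functions. By Gronwall's inequality the solutions converge in $L^p$, uniformly for $|x_0|=1$, so the bound persists.

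Finally, suppose that a feedback $K$, differentiable at $0$, stabilizes \eqref{ex} in $L^p$. The feedbacks $K(\varepsilon\,\cdot)/\varepsilon$ have the same Lipschitz constant and satisfy the same decay estimate. They converge pointwise to the linear map $K'(0)$ as $\varepsilon\downarrow0$. By Gronwall's inequality and dominated convergence, the closed-loop solutions converge in $L^p$. So $K'(0)$ is stabilizing, which is a contradiction.
\end{proof}

\begin{proof}[{\bf Proof of $(ii)$}]
By homogeneity, let $|x(0)|=1$. On $[0,1]$, take $u=-x_2(0)$. Then $x_2(1)=0$, and $\xi:=x_1(1)$ satisfies $\E|\xi|\le2$. On $[1,2]$, take
\[
u(t)=M(-1)^{\lfloor M^2(t-1)\rfloor}1_{\{t<\tau\}},\qquad\tau:=\inf\{t\ge1:x_1(t)=0\},
\]
where $M\ge1$. Then $|u|\le M$ and $|x_2(2)|\le1/M$. Given $\F_1$, the process $x_1$ is a Brownian motion with variance $M^2$ per unit time, started at $\xi$ and absorbed at $0$. Hence $\E|x_1(2)|=\E|\xi|$, and the reflection principle gives $\PP(\tau>2)\le\E|\xi|/M$. For $0<p<1$, H\"older's inequality yields
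\[
\E|x_1(2)|^p\le(\E|\xi|)^p\,\PP(\tau>2)^{1-p}\le2M^{p-1}.
\]
Taking $M$ large proves approximate null controllability with cost in $L^p$.

The obstruction to feedback is of Brockett's type \cite{Br}. Let $K$ be continuous. If $K(x_0)=0$ for some $x_0\ne0$, then $x\equiv x_0$ is a closed-loop solution. Otherwise $K$ has a constant sign $\epsilon\in\{-1,1\}$ on the connected set $\R^2\setminus\{0\}$, and $\epsilon K\ge0$ everywhere. Since the coefficients are continuous, there is a weak solution from $(0,\epsilon)$, defined up to its explosion time. Along it $\epsilon x_2$ is nondecreasing, so $|x(t)|\ge1=|x(0)|$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{RZ} M. Ait Rami and X. Y. Zhou, Linear matrix inequalities, Riccati equations, and indefinite stochastic linear quadratic controls, \emph{IEEE Trans. Automat. Control} 45 (2000), 1131--1143.

\bibitem{Ar} Z. Artstein, Stabilization with relaxed controls, \emph{Nonlinear Anal.} 7 (1983), 1163--1173.

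\bibitem{BL} Y. Benyamini and J. Lindenstrauss, \emph{Geometric Nonlinear Functional Analysis, Vol. 1}, American Mathematical Society, 2000.

\bibitem{Bi} J.-M. Bismut, Conjugate convex functions in optimal stochastic control, \emph{J. Math. Anal. Appl.} 44 (1973), 384--404.

\bibitem{BM} F. Blanchini and A. Megretski, Robust state feedback control of LTV systems: nonlinear is better than linear, \emph{IEEE Trans. Automat. Control} 44 (1999), 802--807.

\bibitem{Br} R. W. Brockett, Asymptotic stability and feedback stabilization, in \emph{Differential Geometric Control Theory}, Birkh\"auser, 1983, 181--191.

\bibitem{Ce} A. Cesaroni, A converse Lyapunov theorem for almost sure stabilizability, arXiv:math/0405166.

\bibitem{DZ} G. Da Prato and J. Zabczyk, \emph{Stochastic Equations in Infinite Dimensions}, 2nd ed., Cambridge University Press, 2014.

\bibitem{Da} R. Datko, Extending a theorem of A. M. Liapunov to Hilbert space, \emph{J. Math. Anal. Appl.} 32 (1970), 610--616.

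\bibitem{DPRZ} J. Ding, Y. Peres, G. Ranade and A. Zhai, When multiplicative noise stymies control, arXiv:1612.03239.

\bibitem{DV} M. D. Donsker and S. R. S. Varadhan, On a variational formula for the principal eigenvalue for operators with maximum principle, \emph{Proc. Nat. Acad. Sci. U.S.A.} 72 (1975), 780--783.

\bibitem{Fl} P. Florchinger, Lyapunov-like techniques for stochastic stability, \emph{SIAM J. Control Optim.} 33 (1995), 1151--1169.

\bibitem{GTHL} R. Goebel, A. R. Teel, T. Hu and Z. Lin, Conjugate convex Lyapunov functions for dual linear differential inclusions, \emph{IEEE Trans. Automat. Control} 51 (2006), 661--666.

\bibitem{GY} B.-Z. Guo and H. Yu, Invariance of observability for linear backward stochastic evolution equations, arXiv:2612.06734.

\bibitem{GYZ} B.-Z. Guo, H. Yu and M. Zhang, On invariance of observability for BSDEs and its applications to stochastic control systems, arXiv preprint, October 2024.

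\bibitem{Kh} R. Khasminskii, \emph{Stochastic Stability of Differential Equations}, 2nd ed., Springer, 2012.

\bibitem{Kr} N. V. Krylov, On the rate of convergence of finite-difference approximations for Bellman's equations with variable coefficients, \emph{Probab. Theory Related Fields} 117 (2000), 1--16.

\bibitem{LW} Q. L\"u and Y. Wang, A unified Kalman-type classification of controllability for linear stochastic systems, arXiv:2610.14975.

\bibitem{LZ} Q. L\"u and X. Zhang, \emph{Mathematical Control Theory for Stochastic Partial Differential Equations}, Springer, 2021.

\bibitem{RS} G. Ranade and A. Sahai, Control capacity, arXiv:1701.04187.

\bibitem{Sch} R. Schneider, \emph{Convex Bodies: The Brunn--Minkowski Theory}, 2nd ed., Cambridge University Press, 2014.

\bibitem{Sun} J. Sun, Hautus-type criteria for controllability and stabilizability of backward-structured stochastic systems, arXiv:2605.28242.

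\bibitem{SYZ} J. Sun, L. Yuan and X. Zuo, Maximal stabilizable subspace of stochastic linear systems, arXiv:2612.42254.

\bibitem{TWX} E. Tr\'elat, G. Wang and Y. Xu, Characterization by observability inequalities of controllability and stabilization properties, \emph{Pure Appl. Anal.} 2 (2020), 93--122.

\bibitem{WW} J. L. Willems and J. C. Willems, Feedback stabilizability for stochastic systems with state and control dependent noise, \emph{Automatica} 12 (1976), 277--283.

\end{thebibliography}

\end{document}
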